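\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assup}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}

\title[Nonconvex mixed variational inequalities]
{Forward-Backward-Forward Methods for Nonconvex Mixed Variational Inequalities: Sharp Threshold and Exact Rate under Strong General Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

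\begin{document}
\keywords{Mixed variational inequalities; dynamical system; weak convexity; strong pseudomonotonicity; global exponential stability; oracle lower bound.\\
{\rm 2020} {\it Mathematics Subject Classification}: 47J20; 90C26; 90C33; 90C60}

\begin{abstract}
We determine how far the convexity of $h$ can be weakened in the exponential stability theorem of Nwakpa, Izuchukwu and Okeke for mixed variational inequalities. We assume that a solution exists and that the operator is $\beta$-Lipschitz and satisfies a strong general monotonicity (Minty) condition with modulus $\mu$, which is implied by $h$-strong pseudomonotonicity. The function $h$ is $\rho$-weakly convex, where $\rho=\infty$ allows any proper lower semicontinuous function with nonempty proximal sets. Some stepsize makes the forward-backward-forward system globally exponentially stable for all such problems if and only if $\min\{\beta,\rho\}<2\mu$. At $\beta=\rho=2\mu$, every randomized method needs a number of operator evaluations exponential in the dimension. Below the threshold, the least dimension-free error factor of a deterministic method with $N$ proximal evaluations and unlimited access to the operator is exactly $\theta^N$, for an explicit $\theta(\beta,\mu,\rho)$. Tseng's method with two stepsizes attains it. For $\rho=\infty$ we have $\theta=\beta/(2\mu)$, and this value is also exact for $h$-strongly pseudomonotone operators.
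\end{abstract}
\maketitle

\section{Introduction}
\noindent Mixed variational inequalities (MVIs) describe equilibria in which an operator is combined with a possibly nonsmooth cost \cite{FP}. That cost need not be convex: concave production costs in oligopolistic markets are one example \cite{GL2}.

Let $\HH$ be a real Hilbert space, $\T:\HH\to\HH$ a $\beta$-Lipschitz operator and $h:\HH\to\R\cup\{+\infty\}$ a proper lower semicontinuous function. The problem is to find $\bar x\in\dom h$ with
\begin{equation}\label{MVI}
\ip{\T\bar x}{u-\bar x}+h(u)-h(\bar x)\ge0\qquad\forall u\in\dom h.
\end{equation}
A constraint set $\mathcal C$ is included by adding its indicator function $\delta_{\mathcal C}$ to $h$. The choice $h=\delta_{\mathcal C}$ gives the classical variational inequality, and $\T=0$ gives the global minimization of $h$.

For convex $h$, Tseng's method \cite{Tseng} has the continuous counterpart
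\begin{equation}\label{FBF}
\begin{cases}
y(t)=\prox_{\lambda h}(x(t)-\lambda\T x(t)),\\
\dot x(t)+x(t)=y(t)+\lambda[\T x(t)-\T y(t)].
\end{cases}
\end{equation}
Banert and Bo\c t \cite{BB} introduced this system for monotone inclusions, and Bo\c t, Csetnek and Vuong \cite{BCV} studied it for pseudomonotone variational inequalities. Nwakpa, Izuchukwu and Okeke \cite[Theorem 3.7]{NIO} proved its global exponential stability when $h$ is convex, $\T$ is $h$-strongly pseudomonotone with modulus $\mu$, and $\lambda<1/(1+\beta^2)$. Their problem and their monotonicity assumption are written with values of $h$ rather than subgradients, so both make sense without convexity. This leads to two questions. How much convexity does the theorem need, and what is the best rate that a given amount of convexity permits?

Several sufficient conditions are known for nonconvex problems. Grad and Lara \cite{GL1,GL2} work with prox-convex functions, whose proximal maps remain single-valued and firmly nonexpansive. Le \textit{et al.}\ \cite{Le} analyze Tseng's method when only the sum of the two operators is monotone. For a $\mu$-strongly monotone $\T$ and a $\rho$-weakly convex $h$, monotonicity of the sum is guaranteed when $\rho\le\mu$. For the minimization of a smooth function over a nonconvex set, a restricted condition number below $2$ suffices for the projected gradient method \cite[Chapter 3]{JK}. On the side of lower bounds, exact rates are known for smooth strongly convex minimization \cite{DT} and for fixed-point problems \cite{PR}, and bounds of optimal order are known for strongly convex-concave saddle problems \cite{ZHZ}. We know of no earlier sharp threshold or exact rate for \eqref{MVI} with nonconvex $h$.

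We answer both questions under Assumptions \ref{ASS}: a solution exists, $h$ is $\rho$-weakly convex with $0\le\rho\le\infty$ and has nonempty proximal sets, and the general monotonicity condition of \cite{NIO} holds in a strong form with modulus $\mu$. The contributions are as follows.
\begin{itemize}
\item System \eqref{FBF}, read as a differential inclusion when necessary, is globally exponentially stable for all these problems exactly when $\lambda\beta<1$ and $\min\{\rho,1/\lambda\}<2\mu$. Such a stepsize exists exactly when
\begin{equation}\label{threshold}
\min\{\beta,\rho\}<2\mu.
\end{equation}
In particular, if $\beta<2\mu$, convexity can be dropped altogether (Theorem \ref{T1}).
\item No other method has a dimension-free guarantee beyond \eqref{threshold}. At $\beta=\rho=2\mu$, every randomized method needs of order $e^{n/8}$ evaluations of $\T$ to halve the error in $\R^n$. This holds for an $h$-strongly pseudomonotone operator and a known concave quadratic $h$ on a ball (Theorem \ref{T3}).
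\item Under \eqref{threshold}, the least error factor that a deterministic method can guarantee in all dimensions with $N$ proximal evaluations is exactly $\theta^N$, where
\[
\theta=\begin{cases}
\sqrt{1+\Big(\dfrac{2\mu-\rho}{2\beta}\Big)^2}-\dfrac{2\mu-\rho}{2\beta},&\rho\le\dfrac{\beta^2}{2\mu},\\[10pt]
\dfrac{\beta}{2\mu},&\rho\ge\dfrac{\beta^2}{2\mu}.
\end{cases}
\]
The lower bound allows arbitrary stepsizes and complete knowledge of $\T$. It is attained by Tseng's method with two stepsizes. For $\rho=\infty$ it holds also for $h$-strongly pseudomonotone operators (Theorems \ref{T2} and \ref{T4}).
\item If $\T$ is strongly monotone on the whole space and $\mu<\beta$, there is no threshold: for $\rho=\infty$ the optimal asymptotic factor per proximal evaluation is $\sqrt{1-\mu^2/\beta^2}$. For the convex class of \cite[Theorem 3.7]{NIO} with $\mu<\beta$, the optimal exponent per evaluation lies between $\operatorname{arsinh}(\mu/\beta)$ and $\operatorname{artanh}(\mu/\beta)$. Both statements use the same deterministic model (Theorem \ref{T5} and Remark \ref{Rconvex}).
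\end{itemize}

Section \ref{pre} contains the definitions and two preliminary lemmas. Section \ref{main} proves the stability theorems and the lower bounds, Section \ref{num} gives worked examples, and Section \ref{con} concludes.

\section{Preliminaries}\label{pre}
\noindent For $\lambda>0$ and $v\in\HH$, we denote by $\prox_{\lambda h}(v)$ the set of global minimizers of $u\mapsto\lambda h(u)+\frac12\|u-v\|^2$.

\begin{definition}
For $0\le\rho<\infty$, the function $h$ is \emph{$\rho$-weakly convex} if $h+\frac\rho2\|\cdot\|^2$ is convex. By convention every function is $\infty$-weakly convex. We write $\rho_\lambda=\min\{\rho,1/\lambda\}$.
\end{definition}

\begin{definition}\label{Dmon}
Let $\mu>0$. The operator $\T$ is
\begin{enumerate}
\item[(i)] \emph{$\mu$-strongly monotone} if $\ip{\T u-\T v}{u-v}\ge\mu\|u-v\|^2$ for all $u,v\in\HH$;
\item[(ii)] \emph{$h$-strongly pseudomonotone} with modulus $\mu$ if, for all $u,v\in\dom h$,
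\begin{multline*}
\ip{\T u}{v-u}+h(v)-h(u)\ge0\\
\Longrightarrow\quad\ip{\T v}{v-u}+h(v)-h(u)\ge\mu\|u-v\|^2.
\end{multline*}
\end{enumerate}
Property (i) implies (ii) for every $h$.
\end{definition}

\begin{definition}\label{Dmethod}
A \emph{proximal method with $N$ calls} is a deterministic rule that knows the space, the whole operator $\T$, the constants $\beta,\mu,\rho$ and a starting point $x_0$. For $k=0,\dots,N-1$ it chooses $\lambda_k>0$ and $v_k\in\HH$ on the basis of the earlier answers. An oracle then returns some point of $\prox_{\lambda_kh}(v_k)$ and the value of $h$ there. Finally the method outputs a point $\hat x$. No linear span restriction is imposed.
\end{definition}

The first lemma is the standard proximal inequality for weakly convex functions.

\begin{lemma}\label{Lprox}
Let $h$ be proper and $\rho$-weakly convex, and let $y\in\prox_{\lambda h}(v)$. Then
\[
h(u)\ge h(y)+\frac1\lambda\ip{v-y}{u-y}-\frac{\rho_\lambda}2\|u-y\|^2\qquad\forall u\in\HH.
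\]
\end{lemma}
\begin{proof}
Put $\phi=\lambda h+\frac12\|\cdot-v\|^2$. After expanding the squares, the claim reads $\phi(u)\ge\phi(y)+\frac{1-\lambda\rho_\lambda}2\|u-y\|^2$. If $\lambda\rho\ge1$, this is the minimality of $y$. Otherwise it holds because $\phi$ is $(1-\lambda\rho)$-strongly convex.
\end{proof}

\begin{lemma}[{\cite[Lemma 2.2]{Ball}}]\label{Lcap}
If $\xi$ is uniformly distributed on the unit sphere of $\R^n$, $\|u\|\le1$ and $0<\varepsilon<1$, then $\mathbb P(\ip{u}{\xi}\ge\varepsilon)\le e^{-n\varepsilon^2/2}$.
\end{lemma}

\section{Main Results}\label{main}
\noindent We first fix the class of problems and the system to be studied.

\begin{assup}\label{ASS}
Let $\beta,\mu>0$ and $\rho\in[0,\infty]$.
\begin{enumerate}
\item[(C$_1$)] Problem \eqref{MVI} has a solution $\bar x$.
\item[(C$_2$)] $\T$ is $\beta$-Lipschitz continuous on $\HH$.
\item[(C$_3$)] $h$ is proper, lower semicontinuous and $\rho$-weakly convex, and all sets $\prox_{\lambda h}(v)$ are nonempty.
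\item[(C$_4$)] The strong general monotonicity condition holds:
\[
\ip{\T v}{v-\bar x}+h(v)-h(\bar x)\ge\mu\|v-\bar x\|^2\qquad\forall v\in\dom h.
\]
\end{enumerate}
\end{assup}

\begin{remark}
(i) Given (C$_1$), $h$-strong pseudomonotonicity implies (C$_4$), and this is the only use made of it in the stability proof of \cite{NIO}. Condition (C$_4$) makes the solution unique, since its left side is nonpositive at any solution $v$.

(ii) Condition (C$_1$) says that $h$ has an affine minorant of slope $-\T\bar x$ that is exact at $\bar x$. For nonconvex $h$ this is a real restriction, and we do not address existence. The minorant makes the proximal sets nonempty whenever $h$ is weakly lower semicontinuous, in particular in finite dimension.
\end{remark}

\medskip\hrule\smallskip
\noindent Dynamical system with two stepsizes for problem \eqref{MVI}.
\smallskip\hrule\medskip
\noindent For $\lambda,\sigma>0$ let
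\[
\mathcal F_{\lambda,\sigma}(x)=\{\,y+\sigma(\T x-\T y):\ y\in\prox_{\lambda h}(x-\lambda\T x)\,\}.
\]
A \emph{trajectory} is a locally absolutely continuous map $x:[0,\infty)\to\HH$ with
\begin{equation}\label{DS}
\dot x(t)+x(t)\in\overline{\conv}\,\mathcal F_{\lambda,\sigma}(x(t))\quad\text{for almost every }t,\qquad x(0)=x_0.
\end{equation}
The point $\bar x$ is \emph{globally exponentially stable} if there are $K,\alpha>0$ such that every trajectory satisfies $\|x(t)-\bar x\|\le Ke^{-\alpha t}\|x(0)-\bar x\|$.

\begin{remark}
If $\lambda\rho<1$, Lemma \ref{Lprox} shows that $\prox_{\lambda h}$ is single-valued and $(1-\lambda\rho)^{-1}$-Lipschitz. Then \eqref{DS} has a unique trajectory, and for $\sigma=\lambda$ it is \eqref{FBF}. In general, Lemma \ref{Lprox} and (C$_1$) give $\|y-\bar x\|\le2\|v-\bar x+\lambda\T\bar x\|$ for $y\in\prox_{\lambda h}(v)$, and the proximal map has closed graph. In finite dimension the right side of \eqref{DS} is therefore upper semicontinuous, with nonempty compact convex values and linear growth, so trajectories exist \cite[Chapter 2]{AC}. The estimates below apply to every trajectory in any $\HH$.
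\end{remark}

\begin{lemma}\label{Lkey}
Under Assumptions \ref{ASS}, let $y\in\prox_{\lambda h}(x-\lambda\T x)$ and $w=(x-y)/\lambda-\T x+\T y$. Then
\[
\ip{w}{y-\bar x}\ge\Big(\mu-\frac{\rho_\lambda}2\Big)\|y-\bar x\|^2.
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{Lprox} with $v=x-\lambda\T x$ and $u=\bar x$, and add (C$_4$) at the point $y$. The values of $h$ cancel.
\end{proof}

We begin with the original system, in which the two stepsizes agree.

\begin{theorem}\label{T1}
Fix $\beta,\mu,\rho$ and let $\sigma=\lambda$. The solution is globally exponentially stable for every problem satisfying Assumptions \ref{ASS} if and only if
\[
\alpha_1:=\lambda\Big(\mu-\frac{\rho_\lambda}2\Big)>0\qquad\text{and}\qquad\alpha_2:=1-\lambda\beta>0.
\]
In that case $\|x(t)-\bar x\|\le e^{-\alpha t}\|x_0-\bar x\|$ with $\alpha=\alpha_1\alpha_2/(\alpha_1+\alpha_2)$. Both conditions are necessary already for $h$-strongly pseudomonotone operators on $\R$. A stepsize satisfying them exists if and only if \eqref{threshold} holds.
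\end{theorem}
\begin{proof}
The sufficiency follows the computation in \cite[Theorem 3]{BB}, with Lemma \ref{Lkey} replacing strong monotonicity. Every element of $\mathcal F_{\lambda,\lambda}(x)-x$ has the form $-\lambda w$, and
\begin{align*}
\ip{\lambda w}{x-\bar x}&=\ip{\lambda w}{y-\bar x}+\ip{\lambda w}{x-y}\\
&\ge\alpha_1\|y-\bar x\|^2+\alpha_2\|x-y\|^2\ge\alpha\|x-\bar x\|^2.
\end{align*}
The last step uses the triangle and Cauchy--Schwarz inequalities. The inequality between the two ends passes to the closed convex hull. Hence $\frac d{dt}\|x(t)-\bar x\|^2\le-2\alpha\|x(t)-\bar x\|^2$ almost everywhere, which gives the estimate.

Suppose that $\lambda\beta\ge1$. Take $h=\delta_{[0,1]}$ and $\T x=x/\lambda+\mu$, so that $\bar x=0$. The premise in Definition \ref{Dmon}(ii) means $v\ge u$, and then $(\T v)(v-u)\ge\mu(v-u)^2$. Since $\mathcal F_{\lambda,\lambda}(x)=\{x\}$, every trajectory is constant.

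Suppose that $\rho_\lambda\ge2\mu$. Take $\T=0$ and $h(u)=-\mu(1-u)^2+\delta_{[0,1]}(u)$, which is $2\mu$-weakly convex. Again $\bar x=0$ and the premise means $v\ge u$. In that case $h(v)-h(u)=\mu(v-u)(2-u-v)\ge\mu(v-u)^2$. As $\lambda\mu\le\frac12$, we have $1\in\prox_{\lambda h}(1)$, so $x(t)\equiv1$ is a trajectory.

Finally, the admissible stepsizes form the interval $(0,1/\beta)$ if $\rho<2\mu$. If $\rho\ge2\mu$, they are those with $1/(2\mu)<\lambda<1/\beta$.
\end{proof}

To obtain the optimal rate we separate the stepsizes. Under \eqref{threshold} put
\begin{equation}\label{const}
r=\min\Big\{\rho,\frac{\beta^2}{2\mu}\Big\},\qquad\nu=\mu-\frac r2>0,\qquad\theta=\sqrt{1+\frac{\nu^2}{\beta^2}}-\frac\nu\beta\in(0,1).
\end{equation}
Then
\begin{equation}\label{rel}
2\nu=\frac\beta\theta-\beta\theta,\qquad\theta\le\frac\beta{2\mu},\qquad r\le\beta\theta.
\end{equation}
Indeed, the identity restates the definition of $\theta$. The decreasing function $t\mapsto\beta/t-\beta t$ takes the value $2\mu-\beta^2/(2\mu)\le2\nu$ at $t=\beta/(2\mu)$, which gives the first inequality. The second follows from $r-\beta\theta=2\mu-\beta/\theta$. Both are equalities when $\rho\ge\beta^2/(2\mu)$, so $\theta$ is the number in the introduction.

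\begin{theorem}\label{T2}
Suppose that Assumptions \ref{ASS} and \eqref{threshold} hold, and let $\lambda=1/(\beta\theta)$ and $\sigma=\theta/\beta$. Every sequence generated by
\begin{equation}\label{ALG}
y_k\in\prox_{\lambda h}(x_k-\lambda\T x_k),\qquad x_{k+1}=y_k+\sigma(\T x_k-\T y_k)
\end{equation}
satisfies $\|x_{k+1}-\bar x\|\le\theta\|x_k-\bar x\|$. Every trajectory of \eqref{DS} satisfies $\|x(t)-\bar x\|\le e^{-(1-\theta)t}\|x_0-\bar x\|$.
\end{theorem}
\begin{proof}
Write $d=x_k-y_k$, $z=y_k-\bar x$ and $g=(\T x_k-\T y_k)/\beta$, so that $\|g\|\le\|d\|$. By \eqref{rel}, $1/\lambda=\beta\theta\le\beta^2/(2\mu)$, and hence $\rho_\lambda\le r$. Lemma \ref{Lkey} gives $\beta\ip{\theta d-g}{z}\ge\nu\|z\|^2$. Multiplying by $2\theta/\beta$, we obtain
\[
2\theta\ip gz\le2\theta^2\ip dz-(1-\theta^2)\|z\|^2.
\]
Therefore
\[
\|x_{k+1}-\bar x\|^2=\|z+\theta g\|^2\le\theta^2\big(\|z\|^2+2\ip dz+\|d\|^2\big)=\theta^2\|x_k-\bar x\|^2.
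\]
Thus $\overline{\conv}\,\mathcal F_{\lambda,\sigma}(x)$ lies in the closed ball with center $\bar x$ and radius $\theta\|x-\bar x\|$. Along \eqref{DS} this gives $\ip{\dot x}{x-\bar x}\le-(1-\theta)\|x-\bar x\|^2$, and the second claim follows.
\end{proof}

\begin{remark}
Scheme \eqref{ALG} is the explicit discretization of \eqref{DS} with unit time step. Its new point is an average of $y_k$ and Tseng's point, with weights $1-\theta^2$ and $\theta^2$. Averaging of this kind is known for strongly monotone extragradient methods; see \cite{CST}. For $\rho=0$, the stepsize $\lambda$ and the factor $\theta$ already appear in the anchored method of Yoon and Ryu \cite[Theorem 5]{YR} for unconstrained strongly monotone equations.
\end{remark}

We turn to lower bounds. The first shows that the threshold \eqref{threshold} belongs to the problem class and does not depend on the method.

\begin{theorem}\label{T3}
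Let $\min\{\beta,\rho\}\ge2\mu$, let $\mathbb B$ be the closed unit ball of $\R^n$, and let $h=-\mu\|\cdot\|^2+\delta_{\mathbb B}$. Consider any randomized method that knows $h$, evaluates $\T$ at no more than $N$ points and outputs $\hat x$. There is an $h$-strongly pseudomonotone operator $\T$ with modulus $\mu$ such that Assumptions \ref{ASS} hold, $\|\bar x\|=1$, and
\[
\mathbb P\big(\|\hat x-\bar x\|\le\sqrt3/2\big)\le(N+1)e^{-n/8}.
\]
\end{theorem}
\begin{proof}
Let $P$ be the projection onto $\mathbb B$. For a unit vector $\xi$ put
\[
\psi(u)=\max\{2\ip u\xi-1,0\},\qquad\T_\xi x=2\mu\big(Px-\psi(Px)\xi\big).
\]
The map $u\mapsto u-\psi(u)\xi$ fixes the component orthogonal to $\xi$ and replaces $s=\ip u\xi$ by $\min\{s,1-s\}$. Hence $\T_\xi$ is $2\mu$-Lipschitz. The function $h$ is $2\mu$-weakly convex. Since $\T_\xi\xi=0$ and $\xi$ minimizes $h$, the point $\bar x=\xi$ solves \eqref{MVI}. For $u,v\in\mathbb B$,
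\begin{align*}
\ip{\T_\xi u}{v-u}+h(v)-h(u)&=-\mu\|u-v\|^2+2\mu\psi(u)\ip\xi{u-v},\\
\ip{\T_\xi v}{v-u}+h(v)-h(u)&=\mu\|u-v\|^2+2\mu\psi(v)\ip\xi{u-v}.
\end{align*}
If $u\ne v$ and the first expression is nonnegative, then $\ip\xi{u-v}>0$, so the second is at least $\mu\|u-v\|^2$. This proves $h$-strong pseudomonotonicity.

Draw $\xi$ uniformly from the sphere. Fix the random seed of the method and run it on the operator $2\mu P$, stopping it after at most $N$ evaluations. Its queries $x_i$ and its output $x'$ (set to $0$ if there is none) do not depend on $\xi$. If $\ip{Px_i}\xi<\frac12$ for all $i$, the run on $\T_\xi$ is the same. Moreover, $\|x'-\xi\|\le\sqrt3/2$ implies $x'\neq0$ and $2\ip{x'}\xi\ge\|x'\|^2+\frac14\ge\|x'\|$. Success therefore requires one of at most $N+1$ events, each of probability at most $e^{-n/8}$ by Lemma \ref{Lcap}. Averaging over the seed shows that the stated bound holds for some $\xi$.
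\end{proof}

We next show that the factor in Theorem \ref{T2} cannot be lowered. We use a resisting oracle in the sense of Nemirovski and Yudin \cite{NY}. It builds a simplex one vertex at a time, and chooses the shape of each new vertex according to the stepsize of the query.

Let $0<\theta<1$ and $N\ge1$. A \emph{chain} consists of mutually orthogonal subspaces $E_0,\dots,E_N$ of $\R^n$ and vectors $c_k,p_k\in E_k$ such that
\[
\|c_k\|^2=1-\theta^2,\quad\|p_k\|\le1\quad(k<N),\qquad c_N=p_N,\quad\|c_N\|=1.
\]
Put
\[
b_k=p_k-c_k,\qquad a_k=\sum_{i<k}\theta^ic_i+\theta^kp_k,\qquad S_k=\{a_0,\dots,a_k\}.
\]
Summing geometric series gives
\begin{gather}
\|a_k\|^2=1-\theta^{2k}(1-\|p_k\|^2)\le1=\|a_N\|^2,\label{norms}\\
a_k-a_N=\theta^kb_k-\sum_{i>k}\theta^ic_i,\qquad\sum_{i\ge k}\theta^{2i}\|c_i\|^2=\theta^{2k}.\label{tails}
\end{gather}

\begin{lemma}\label{Lchain}
Given a chain and $r\ge0$, let $h_k=-\frac r2\|\cdot\|^2+\delta_{\conv S_k}$. Let $k<N$, $\lambda>0$, and let $v$ be orthogonal to $E_k,\dots,E_N$. Then $\prox_{\lambda h_k}(v)\subset\prox_{\lambda h_N}(v)$ in each of the following cases:
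\begin{enumerate}
\item[(i)] $\lambda r<1$ and $\ip{p_k}{b_k}=0$;
\item[(ii)] $\lambda r\ge1$ and $\|p_k\|=1$.
\end{enumerate}
If $\|p_l\|=1$ for all $l$, then $\prox_{\lambda\delta_{S_k}}(v)\subset\prox_{\lambda\delta_{S_N}}(v)$ for every $\lambda>0$.
\end{lemma}
\begin{proof}
Note that $\ip v{a_l}=\ip v{a_k}$ for $l>k$. It suffices to show that
\[
\phi(u)=\tfrac{1-\lambda r}2\|u\|^2-\ip vu
\]
has the same minimum on $\conv S_k$ as on $\conv S_N$.

In case (i), let $u=\sum_l\pi_la_l$ be a convex combination, and obtain $u'\in\conv S_k$ by replacing each $a_l$ with $l>k$ by $a_k$. For such $l$ we have $a_l-a_k\in-\theta^kb_k+E_{k+1}+\dots+E_N$. This vector is orthogonal to $v$ and to $a_0,\dots,a_k$. Hence $u-u'$ is orthogonal to $v$ and $u'$, and $\phi(u')\le\phi(u)$.

In case (ii), $\phi$ is concave and attains its minimum at some $a_l$. By \eqref{norms}, $\|a_k\|=1\ge\|a_l\|$, so $\phi(a_k)\le\phi(a_l)$ for $l>k$.

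In the last statement all $a_l$ are unit vectors, so $\|v-a_l\|=\|v-a_k\|$ for $l>k$.
\end{proof}

The next lemma supplies the links of the chain.

\begin{lemma}\label{Lblock}
Assume \eqref{threshold} and let $r,\nu,\theta$ be given by \eqref{const}. Let $f_1,f_2,f_3$ be orthonormal, let $U$ be linear with $Uf_1=f_1$, $Uf_2=f_2$, $Uf_3=-f_3$, and put $A=\beta U-rI$. There are $c,p\in\operatorname{span}\{f_1,f_2,f_3\}$ with $\|c\|^2=1-\theta^2$ and $\|p\|\le1$ such that, for $b=p-c$,
\begin{gather}
\ip{Uc}c\le0,\qquad\ip cb\le0,\qquad\beta\ip{Uc}b\ge\nu\theta^2,\label{B1}\\
2\nu\ip pc-\ip{Ap}c\ge\nu,\label{B2}\\
\ip{Ap}b\ge\nu(\|b\|^2+\theta^2).\label{B3}
\end{gather}
Moreover, we may prescribe either one of the conditions $\ip pb=0$ and $\|p\|=1$.
\end{lemma}
\begin{proof}
Let $\eta=1-\theta^2$ and $s_0=\eta/(1+\theta^2)$. By \eqref{rel}, $\nu=\beta\eta/(2\theta)$. Choose
\[
(s,\omega,\tau)=\begin{cases}
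(s_0,0,0)&\text{to obtain }\ip pb=0,\\
(1,\theta,0)&\text{to obtain }\|p\|=1\text{ when }\beta<2\mu,\\
(s_0,0,1-s_0)&\text{to obtain }\|p\|=1\text{ when }\beta\ge2\mu,
\end{cases}
\]
and set
\[
q=\sqrt{\tfrac{s+\omega}2}\,f_1+\sqrt{\tfrac{s-\omega}2}\,f_3,\qquad c=q-\theta Uq,\qquad p=q+\sqrt\tau f_2.
\]
Then $\|q\|^2=s$, $\ip{Uq}q=\omega$ and $b=\theta Uq+\sqrt\tau f_2$. Consequently $\|p\|^2=s+\tau\le1$ and $\ip pb=\theta\omega+\tau$, so the prescribed condition holds. In all three cases
\[
\|c\|^2=(1+\theta^2)s-2\theta\omega=\eta,\qquad m:=\ip pc=s-\theta\omega=\frac{\eta(1+s)}2\in\Big[\frac\eta2,\eta\Big].
\]

The number $\ip{Uc}c=(1+\theta^2)\omega-2\theta s$ equals $-2\theta s_0$ or $-\theta\eta$. Also $\ip cb=m-\eta\le0$ and $\beta\ip{Uc}b=\beta\theta m\ge\beta\theta\eta/2=\nu\theta^2$. This proves \eqref{B1}.

Since $2\nu+r=2\mu$, the left side of \eqref{B2} is $2\mu m+\beta(\theta s-\omega)$. In the first and third cases it equals
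\[
(2\mu+\beta\theta)s_0\ge(2\nu+\beta\theta)\frac\eta2=\frac{\beta\eta}{2\theta}=\nu.
\]
In the second case it equals $2\mu\eta$. There $2\mu\ge2\nu$ and $2\mu>\beta\theta$, so again $2\mu\eta\ge(2\nu+\beta\theta)\eta/2=\nu$.

Finally, $\ip{Up}b=\theta s+\tau$, $\|b\|^2=\theta^2s+\tau$ and $\nu\theta^2(1+s)=\beta\theta m$. Hence
\[
\ip{Ap}b-\nu(\|b\|^2+\theta^2)=\theta\omega(\beta\theta-r)+(\beta-r-\nu)\tau.
\]
The first term is nonnegative by \eqref{rel}. The second is nonnegative because $\tau>0$ only when $\beta\ge2\mu=r+2\nu$.
\end{proof}

The \emph{worst-case error} of a proximal method is the supremum of $\|\hat x-\bar x\|$ over all $n$, all problems on $\R^n$ satisfying Assumptions \ref{ASS} with $\|x_0-\bar x\|\le1$, and all admissible answers. Let $\mathcal E_N(\beta,\mu,\rho)$ be the infimum of this error over proximal methods with $N$ calls.

\begin{theorem}\label{T4}
For every $N\ge1$, with $\theta$ as in \eqref{const},
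\[
\mathcal E_N(\beta,\mu,\rho)=\begin{cases}\theta^N,&\min\{\beta,\rho\}<2\mu,\\ 1,&\min\{\beta,\rho\}\ge2\mu.\end{cases}
\]
In the first case \eqref{ALG} is optimal, and the lower bound holds in dimension $5N+2$ for one fixed linear operator. For $\rho=\infty$ the value $\min\{1,\beta/(2\mu)\}^N$ is unchanged if $\T$ is required to be $h$-strongly pseudomonotone with modulus $\mu$.
\end{theorem}
\begin{proof}
Assume \eqref{threshold} until Step 5. The upper bound is Theorem \ref{T2}. For the lower bound write $\R^{5N+2}=H_+\oplus H_-$, an orthogonal sum with $\dim H_+=3N$ and $\dim H_-=2N+2$. Let $U=\pm I$ on $H_\pm$, $\T=\beta U$, $A=\beta U-rI$ and $x_0=0$. Fix a proximal method.

\emph{Step 1: the oracle.} On receiving $(\lambda_k,v_k)$, choose orthonormal vectors $f_1,f_2\in H_+$ and $f_3\in H_-$ orthogonal to $v_0,\dots,v_k$ and to $E_0,\dots,E_{k-1}$. This imposes at most $3k+1\le3N-2$ linear conditions in $H_+$ and $2k+1$ in $H_-$, so it is possible. Let $E_k$ be their span. Take $c_k,p_k$ from Lemma \ref{Lblock}, with $\ip{p_k}{b_k}=0$ if $\lambda_kr<1$ and with $\|p_k\|=1$ otherwise. Return a point of $\prox_{\lambda_kh_k}(v_k)$ and the value of $h_k$ there.

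After the method outputs $\hat x$, choose a unit vector $c_N=p_N\in H_-$ orthogonal to $\hat x$, to all queries and to $E_0,\dots,E_{N-1}$. There are at most $2N+1$ conditions. Put $E_N=\R c_N$, $h=h_N$ and $\bar x=a_N$. By Lemma \ref{Lchain}, every answer given was admissible for $h$. We have $\|\bar x\|=1$ and
\begin{equation}\label{err}
\|\hat x-\bar x\|\ge\ip{\bar x-\hat x}{c_N}=\theta^N.
\end{equation}
Condition (C$_2$) is clear, and (C$_3$) holds because $r\le\rho$. In checking the other two conditions we use that $U$ leaves each $E_k$ invariant, and we write $z_k=a_k-\bar x$.

\emph{Step 2: condition} (C$_1$). For $j<N$, relations \eqref{tails}, \eqref{B1} and $Uc_N=-c_N$ give
\begin{equation}\label{sol}
\ip{\T\bar x}{z_j}=\beta\theta^{2j}\ip{Uc_j}{b_j}-\beta\sum_{i>j}\theta^{2i}\ip{Uc_i}{c_i}\ge\nu\theta^{2j+2}.
\end{equation}
Thus $\ip{\T\bar x}{v-\bar x}\ge0$ on $\conv S_N$. By \eqref{norms}, also $h(v)\ge h(\bar x)$ there. Hence $\bar x$ solves \eqref{MVI}.

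\emph{Step 3: condition} (C$_4$). Define
\[
\Psi(u,v)=\ip{Au}{v-\bar x}+\ip{Av}{u-\bar x}-2\nu\ip{u-\bar x}{v-\bar x}.
\]
For $v\in\conv S_N$, expanding the squares gives
\[
\ip{\T v}{v-\bar x}+h(v)-h(\bar x)-\mu\|v-\bar x\|^2=\tfrac12\Psi(v,v).
\]
The function $\Psi$ is symmetric and affine in each argument. It is therefore enough to prove $\Psi(a_j,a_k)\ge0$ for $j\le k$. We have $\Psi(a_N,a_N)=0$, and for $j<N$ relations \eqref{tails} and \eqref{B3} give
\[
\tfrac12\Psi(a_j,a_j)=\theta^{2j}\big[\ip{Ap_j}{b_j}-\nu(\|b_j\|^2+\theta^2)\big]\ge0.
\]
Now let $j<k\le N$. By \eqref{tails}, $\ip{Aa_j}{z_k}=0$ and
\begin{align*}
\ip{Aa_k}{z_j}&=\theta^{2j}\ip{Ac_j}{b_j}-\sum_{j<i<k}\theta^{2i}\ip{Ac_i}{c_i}-\theta^{2k}\ip{Ap_k}{c_k},\\
\ip{z_j}{z_k}&=\theta^{2k}\big(1-\ip{p_k}{c_k}\big).
\end{align*}
By \eqref{B1}, $\ip{Ac_j}{b_j}\ge\nu\theta^2$ and $\ip{Ac_i}{c_i}\le0$. Inequality \eqref{B2} holds also for $k=N$, where its left side is $2\nu+\beta+r$. Therefore
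\begin{align*}
\Psi(a_j,a_k)&\ge\nu\theta^{2j+2}+\theta^{2k}\big[2\nu\ip{p_k}{c_k}-\ip{Ap_k}{c_k}-2\nu\big]\\
&\ge\nu(\theta^{2j+2}-\theta^{2k})\ge0.
\end{align*}
This proves (C$_4$), and hence $\mathcal E_N=\theta^N$.

\emph{Step 4: the pseudomonotone case.} Let $\rho=\infty$ and $\beta<2\mu$, so that $\theta=\beta/(2\mu)$. Repeat Step 1 with $(s,\omega,\tau)=(1,\theta,0)$ at every call and with $\delta_{S_k}$ in place of $h_k$. The answers are admissible for $h=\delta_{S_N}$ by the last part of Lemma \ref{Lchain}, and \eqref{err} and \eqref{sol} still hold. For $j<k$ we have $\ip{a_j}{a_k}=1-\theta^{2j+2}$, so
\[
\ip{\T a_j}{a_j-a_k}=\beta\theta^{2j}\ip{Up_j}{b_j}=\beta\theta^{2j+1}=2\mu\theta^{2j+2}=\mu\|a_j-a_k\|^2>0.
\]
In Definition \ref{Dmon}(ii), the premise thus fails for $(u,v)=(a_j,a_k)$, and the conclusion holds for $(u,v)=(a_k,a_j)$. So $\T$ is $h$-strongly pseudomonotone.

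\emph{Step 5: at and beyond the threshold.} Let $\min\{\beta,\rho\}\ge2\mu$. The output $\hat x=x_0$ has error at most $1$. The class contains the one with Lipschitz constant $\beta'$ for every $\beta'<2\mu$, whose optimal error is $(\beta'/(2\mu))^N$. Now let $\beta'\uparrow2\mu$. The same argument applies to the subclass in Step 4.
\end{proof}

\begin{remark}
The value of $\mathcal E_N$ does not rely on adversarial tie-breaking: it is the same if the oracle returns the whole proximal set. To see this, assume \eqref{threshold} and carry out Steps 1--3 for a modulus $\mu'>\mu$, with constants $\nu',\theta'$. The points $a_k$ are linearly independent, so there is a linear function $\ell$ with $\ell(a_k)=k$. Replace each $h_k$ by $h_k+\varepsilon\ell$, where
\[
t=\frac{\mu'-\mu}{\mu'+\beta},\qquad\varepsilon=\frac{t\nu'(\theta')^{2N}}N.
\]
The comparisons in Lemma \ref{Lchain}(i),(ii) become strict whenever a later vertex has positive weight, so the inclusions there become equalities. Before the perturbation, the left side of (C$_4$) is at least $\mu'\|v-\bar x\|^2$, and also at least $\ip{\T\bar x}{v-\bar x}-\beta\|v-\bar x\|^2$. Averaging with weights $1-t$ and $t$ bounds it below by $\mu\|v-\bar x\|^2+t\ip{\T\bar x}{v-\bar x}$. By \eqref{sol}, $\varepsilon\ell(\bar x-v)\le t\ip{\T\bar x}{v-\bar x}$ at the vertices, and hence on the simplex. So (C$_1$) and (C$_4$) survive with modulus $\mu$. Now let $\mu'\downarrow\mu$; Step 5 is unchanged.
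\end{remark}

The last theorem shows that the threshold disappears when $\T$ is strongly monotone on the whole space.

\begin{theorem}\label{T5}
Let $0<\mu<\beta$ and $N\ge1$.
\begin{enumerate}
\item[(i)] Suppose that Assumptions \ref{ASS} hold with $\rho=\infty$ and that $\T$ is $\mu$-strongly monotone. The iteration
\[
y_k\in\prox_{h/\mu}(x_k-\T x_k/\mu),\qquad x_{k+1}=\T^{-1}\big(\T x_k+\mu(y_k-x_k)\big)
\]
satisfies $\|x_N-\bar x\|\le\frac\beta\mu(1-\mu^2/\beta^2)^{N/2}\|x_0-\bar x\|$.
\item[(ii)] On problems in $\R^{4N+2}$ that satisfy Assumptions \ref{ASS} with a linear $\mu$-strongly monotone $\T$, every proximal method with $N$ calls has worst-case error at least
\[
\Big(1-\frac{\mu^2}{\beta^2}\Big)^{N/2}\ \text{ if }\rho=\infty,\qquad\Big(\frac{\beta-\mu}{\beta+\mu}\Big)^{N/2}\ \text{ if }\rho=0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) A strongly monotone Lipschitz operator on $\HH$ is bijective. Put $X=x_k-\bar x$, $Z=y_k-\bar x$ and $G_k=\T x_k-\T\bar x$. Adding Lemma \ref{Lprox} at $u=\bar x$ to \eqref{MVI} at $u=y_k$ gives $2\ip{G_k}Z\le\mu(\|X\|^2-\|X-Z\|^2)$. Since $G_{k+1}=G_k+\mu(Z-X)$,
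\begin{align*}
\|G_{k+1}\|^2&\le\|G_k\|^2+\mu^2\|X\|^2-2\mu\ip{G_k}X\\
&\le\|G_k\|^2-\mu^2\|X\|^2\le(1-\mu^2/\beta^2)\|G_k\|^2.
\end{align*}
The claim follows from $\mu\|x_k-\bar x\|\le\|G_k\|\le\beta\|x_k-\bar x\|$.

(ii) Let $J$ be a skew-symmetric orthogonal matrix and $\T=\mu I+\sqrt{\beta^2-\mu^2}\,J$. Then $\ip{\T u}u=\mu\|u\|^2$ and $\|\T u\|=\beta\|u\|$. We build a chain as in Step 1 above, now with $E_k=\operatorname{span}\{c_k,Jc_k\}$. The vector $c_k$ is chosen orthogonal to the earlier planes and to $v_i,Jv_i$ for all queries made so far, and $c_N$ is also orthogonal to $\hat x$. There are at most $4N+1$ conditions.

For $\rho=\infty$, take $\theta^2=1-\mu^2/\beta^2$, $p_k=\T c_k/\mu$ for $k<N$, and $h=\delta_{S_N}$. Then $\|p_k\|=1$. For $\rho=0$, take $\theta^2=(\beta-\mu)/(\beta+\mu)$, $p_k=\frac12(c_k+\T c_k/\beta)$ for $k<N$, and $h=\delta_{\conv S_N}$. Then $\|p_k\|\le1$ and $\ip{p_k}{b_k}=0$. In both cases Lemma \ref{Lchain} (with $r=0$) applies to every query, and $\ip{\T c_k}{p_k}=\mu$. By \eqref{tails}, the point $\bar x=a_N$ satisfies
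\[
\ip{\T\bar x}{a_j-\bar x}=\theta^{2j}\big(\ip{\T c_j}{p_j}-\mu\big)=0\qquad(j<N).
\]
So $\bar x$ solves \eqref{MVI}, and \eqref{err} gives the two bounds.
\end{proof}

\begin{remark}\label{Rconvex}
Strongly monotone operators are $h$-strongly pseudomonotone. By Theorems \ref{T2} and \ref{T5}(ii), the optimal error after $N$ calls on the class of \cite[Theorem 3.7]{NIO}, with $\mu<\beta$, therefore lies between
\[
e^{-N\operatorname{artanh}(\mu/\beta)}\qquad\text{and}\qquad e^{-N\operatorname{arsinh}(\mu/\beta)}.
\]
Both exponents per call are $\mu/\beta+O(\mu^3/\beta^3)$ as $\mu/\beta\to0$. The factor $\sqrt{(\beta-\mu)/(\beta+\mu)}$ in the lower bound is the tight Peaceman--Rachford factor found by Giselsson \cite{Gis}.
\end{remark}

\section{Numerical Examples}\label{num}
\noindent All values in this section come from closed formulas.

\begin{example}
We make \cite[Example 4.1]{NIO} discrete. Let $\T u=4-u$ on $\R$ and $h(u)=u^2+\delta_{\{3,4,5\}}(u)$, so that $\beta=1$ and $\bar x=3$. The premise in Definition \ref{Dmon}(ii) is $(v-u)(4+v)\ge0$, and it implies $(v-u)(4+u)\ge\frac72(v-u)^2$. So we may take $\mu=\frac72$, and Theorem \ref{T1} gives global exponential stability for $\frac17<\lambda<1$. Small stepsizes fail: if $\lambda<\frac1{14}$, then $\prox_{\lambda h}(4)=\{4\}$ and $x(t)\equiv4$ is a trajectory. Scheme \eqref{ALG} uses $\lambda=7$ and $\sigma=\frac17$, and divides the error by at least $7$ at each step.
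\end{example}

\begin{example}
This example displays one link of the chain. Let $\beta=6$, $\mu=5$ and $\rho=\infty$, so that $\theta=\frac35$ and $\sigma=\frac1{10}$. In $\R^3$ take $\T=6\operatorname{diag}(1,-1,-1)$ and $h=\delta_{\{a,\bar x\}}$, where
\[
a=\Big(\frac2{\sqrt5},\frac1{\sqrt5},0\Big),\qquad\bar x=\Big(\frac4{5\sqrt5},\frac8{5\sqrt5},\pm\frac35\Big).
\]
For either sign, $\ip{\T a}{a-\bar x}=3.6=\mu\|a-\bar x\|^2$ and $\ip{\T\bar x}{a-\bar x}=4.464$. Both points have norm $1$, so a query at $0$ may be answered by $a$, which does not reveal the sign. From $x_0=0$, scheme \eqref{ALG} then moves to $a-\frac1{10}\T a$. This is the midpoint of the two possible solutions, at distance $\frac35$ from each.
\end{example}

\begin{example}
The table lists the optimal factor $\mathcal E_N^{1/N}$ for $\mu=1$, rounded to three decimals.
\[
\begin{array}{c|cccc}
&\rho=0&\rho=1&\rho=1.5&2\le\rho\le\infty\\\hline
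\beta=1.5&0.535&0.721&0.750&0.750\\
\beta=2&0.618&0.781&0.883&1\\
\beta=10&0.905&0.951&0.975&1
\end{array}
\]
In the first row, nonconvexity beyond $\rho=\beta^2/(2\mu)=1.125$ has no further cost.
\end{example}

\section{Conclusion}\label{con}
\noindent For solvable MVIs under the strong general monotonicity condition, convexity of $h$ can be replaced by $\min\{\beta,\rho\}<2\mu$, and no method has a dimension-free guarantee outside this range. Inside it, Tseng's method with the stepsizes $1/(\beta\theta)$ and $\theta/\beta$ has exactly the least worst-case error among deterministic proximal methods, for every number of calls. The threshold is also sharp for $h$-strongly pseudomonotone operators, and so is the rate when $\rho=\infty$. We have not determined the exact rate on that smaller class for finite $\rho$, nor the exact rate for randomized methods.

\begin{thebibliography}{99}
\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}, Springer, 1984.
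\bibitem{Ball} K. Ball, An elementary introduction to modern convex geometry, in \emph{Flavors of Geometry}, MSRI Publ. 31, Cambridge University Press, 1997, 1--58.
\bibitem{BB} S. Banert and R. I. Bo\c t, A forward-backward-forward differential equation and its asymptotic properties, \emph{J. Convex Anal.} 25 (2018); arXiv:1503.07728.
\bibitem{BCV} R. I. Bo\c t, E. R. Csetnek and P. T. Vuong, The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces, \emph{European J. Oper. Res.} 287 (2020), 49--60.
\bibitem{CST} M. B. Cohen, A. Sidford and K. Tian, Relative Lipschitzness in extragradient methods and a direct recipe for acceleration, \emph{Proc. ITCS}, 2021.
\bibitem{DT} Y. Drori and A. Taylor, On the oracle complexity of smooth strongly convex minimization, \emph{J. Complexity} 68 (2022).
\bibitem{FP} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}, Springer, 2003.
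\bibitem{Gis} P. Giselsson, Tight global linear convergence rate bounds for Douglas--Rachford splitting, \emph{J. Fixed Point Theory Appl.} 19 (2017), 2241--2270.
\bibitem{GL1} S.-M. Grad and F. Lara, Solving mixed variational inequalities beyond convexity, \emph{J. Optim. Theory Appl.} 190 (2021), 565--580.
\bibitem{GL2} S.-M. Grad and F. Lara, An extension of the proximal point algorithm beyond convexity, \emph{J. Global Optim.} 82 (2022); arXiv:2104.08822.
\bibitem{JK} P. Jain and P. Kar, Non-convex optimization for machine learning, \emph{Found. Trends Mach. Learn.} 10 (2017).
\bibitem{Le} B. K. Le, M. T. Tran, T. T. T. Pham and K. T. Vo, Reducing the Lipschitz constant in Tseng algorithm and the convergence analysis, arXiv:2609.29552.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{NIO} C. E. Nwakpa, C. Izuchukwu and C. C. Okeke, Forward-backward-forward dynamical system for solving mixed variational inequality problems, arXiv:2511.18638.
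\bibitem{PR} J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, \emph{Proc. ICML}, 2022.
\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000), 431--446.
\bibitem{YR} T. Yoon and E. K. Ryu, Accelerated minimax algorithms flock together, arXiv:2205.11093.
\bibitem{ZHZ} J. Zhang, M. Hong and S. Zhang, On lower iteration complexity bounds for the convex concave saddle point problems, \emph{Math. Program.} 194 (2022), 901--935.
\end{thebibliography}
\end{document}
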